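\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\Ly}{\mathcal L_y}
\newcommand{\M}{\mathcal M}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eopt}{e_{\mathrm{opt}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\Argmin}{Argmin}

\title{Convergence and Recovery Guarantees for Unsupervised Neural Networks of Any Width and Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

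\begin{document}
\maketitle

\begin{abstract}
Buskulic, Fadili and Qu\'eau proved convergence and recovery guarantees for untrained networks in inverse problems under an initialization condition, which they verified for very wide two-layer networks. We show that this condition can be dropped. For a Kurdyka--\L ojasiewicz loss and a forward operator that is nondegenerate on the initial sublevel set, gradient flow on a fully connected network of any depth and any widths converges to a global minimizer, at the rate prescribed by the desingularizing function. This holds from every initialization for the sigmoid, and from almost every initialization for the hyperbolic tangent, with or without biases. For linear least squares and Gaussian-initialized tanh networks with hidden biases, the training time is polynomial at fixed depth, even with one neuron per layer. For the softplus, convergence from every initialization holds up to three layers and fails from four layers on. We also obtain a signal-space bound without injectivity, and exact recovery in phase retrieval.
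\end{abstract}

\section{Introduction}

\subsection{Problem Statement}
We wish to estimate a signal $\bar x\in\R^n$ from
\[
y=F(\bar x)+\varepsilon\in\R^m,
\]
where the operator $F$ is known and $\varepsilon$ is noise. The Deep Image Prior \cite{ulyanov}, also called Deep Inverse Prior (DIP), represents the estimate as the output $g(u,\theta)$ of a network whose input $u$ is frozen. Given a loss $\Ly$, the parameters $\theta\in\R^p$ follow
\begin{equation}\label{eq:flow}
\dot\theta(t)=-\nabla_\theta\Ly\big(F(g(u,\theta(t)))\big),\qquad\theta(0)=\theta_0 .
\end{equation}

The main theorem of Buskulic, Fadili and Qu\'eau \cite[Theorem~3.2]{bfq} gives rates for the loss, the parameters and the reconstruction along \eqref{eq:flow}. Let $\psi$ be a desingularizing function of the loss, $\sigma_F$ a nondegeneracy constant of $F$, and $J_g$ the Jacobian of the network. That theorem assumes
\begin{equation}\label{eq:old}
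\frac{2\,\psi\big(\Ly(F(g(u,\theta_0)))\big)}{\sigma_F\,\smin(J_g(\theta_0))}<R,\qquad\text{where}\quad R=\frac{\smin(J_g(\theta_0))}{2\,\mathrm{Lip}_{\B(\theta_0,R)}(J_g)} .
\end{equation}
This confines the trajectory to a ball on which $J_g$ changes little. It is verified in \cite{bfq} for two-layer networks with $k$ hidden neurons. For least squares with a matrix $A$ of condition number $\kappa(A)$, the width required there is at least of order $\kappa(A)^4n^3$ when both layers are trained. Deeper networks and the ReLU were left open.

We ask whether the guarantees need \eqref{eq:old}, or any overparametrization, when all layers are trained. For the sigmoid and the hyperbolic tangent, they do not.

\subsection{Contributions}
Theorem~\ref{thm:main} replaces \eqref{eq:old} by a necessary and sufficient condition: at some time, the network must fit the data strictly better than the zero signal. The layers below the output layer are arbitrary, and the result extends to the ReLU. Its recovery bounds do not require a convex loss, and one of them requires no injectivity.

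Theorem~\ref{thm:nocollapse} and Corollary~\ref{cor:main}, our main results, show that this condition is automatic. At every depth and all widths, it holds from \emph{every} initialization of a sigmoid network and from \emph{almost every} initialization of a tanh network. Two obstacles have to be removed. The parameters could escape to infinity while the neurons saturate. We show that a failing trajectory has norm $o(\sqrt{\log t})$, which is too slow for this to happen. The trajectory could also converge to a saddle point, possibly with no direction of negative curvature. We exclude this by a volume argument.

Theorem~\ref{thm:time} bounds the time needed from a random initialization, for tanh-type networks with a hidden bias. For linear least squares, the bound is polynomial at fixed depth and involves no condition on the widths.

\subsection{Relation to Prior Work}

\paragraph{Deep Inverse Prior.}
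The closest work is \cite{bfq}, which extends \cite{bqf}. We use its framework, and Lemma~\ref{lem:length} is its Lyapunov argument. The later versions for gradient descent \cite{bfq-gd} and inertial dynamics \cite{bfq-in} keep a condition of type \eqref{eq:old} and verify it for wide two-layer networks. Wide two-layer convolutional generators are analyzed in \cite{heckel,jahn}. Their weight sharing provides a smoothness prior that we do not study. All these results belong to the lazy regime \cite{chizat}.

\paragraph{Training without overparametrization.}
Comparing the loss with that of a degenerate model is the idea behind the deficiency margin of Arora et al.\ \cite{arora} for linear networks. Theorem~\ref{thm:main} is a nonlinear counterpart that needs no balancedness. Jentzen and Riekert \cite[Proposition~5.4]{jentzen} use a Lyapunov function of the weights to compare the limiting risk with that of a constant predictor, and Lemma~\ref{lem:slow} starts from a computation of this kind. Robin et al.\ \cite{robin} obtain Kurdyka--\L ojasiewicz inequalities for networks by composition. Chatterjee \cite{chatterjee} proves convergence for deep scalar-output networks from specially designed initializations. Josz and Li \cite[Proposition~5]{josz} prove that trajectories are bounded for a deep sigmoid chain with scalar weights and the square loss. Our sigmoid result extends theirs to arbitrary widths and output dimensions, and to general operators and losses. With many inputs, trajectories can diverge \cite{kranz}.

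\paragraph{Avoidance of saddle points.}
Almost sure avoidance of strict saddles is classical \cite{lee,panageas}. Lemma~\ref{lem:thin} adapts the two-trajectory argument of Jin et al.\ \cite{jin} to the flow. Without added noise, escaping saddles can take exponential time in general \cite{du}. The use of volumes to prove almost global convergence goes back at least to Rantzer \cite{rantzer}. Lemma~\ref{lem:degenerate} combines volume estimates with the two-trajectory argument to treat non-strict saddles.

\paragraph{Paper organization.}
Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:main} states, discusses and proves the main results. Section~\ref{sec:dip} bounds the training time, and Section~\ref{sec:end} lists open questions. Appendix~\ref{app:phase} treats phase retrieval, and Appendix~\ref{app:counter} contains counterexamples.

\section{Preliminaries}\label{sec:prelim}

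\subsection{General Notations}
We write $\norm\cdot$ for the Euclidean and spectral norms, $\norm\cdot_F$ for the Frobenius norm, $\odot$ for the entrywise product, $\B(\theta,r)$ for a closed ball, and $|N|$ for the outer Lebesgue measure of a set $N$. Brackets such as $[f\le a]$ denote level sets. For $J\in\R^{n\times p}$, we set $\smin(J)=\min_{\norm w=1}\norm{J^\top w}$. For a matrix $A$, $A^\dagger$ is its pseudo-inverse and $\sigma_A$ its smallest nonzero singular value.

The objectives in signal space and in parameter space are
\[
f=\Ly\circ F,\qquad\Phi(\theta)=f(g(u,\theta)).
\]
To a parameter $\theta$ we associate
\[
x=g(u,\theta),\qquad\xi=\nabla f(x),\qquad G=\norm{\nabla\Phi(\theta)},\qquad E=\Phi(\theta)-f(0).
\]
Along a trajectory these are functions of $t$. We write $\Phi_t=\Phi(\theta(t))$, $y(t)=F(x(t))$ and $\bar y=F(\bar x)$. When $\Phi$ is $C^2$, we let $\Delta\Phi=\tr\nabla^2\Phi$ and
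\[
\lambda(\theta)=\max\{0,-\lambda_{\min}(\nabla^2\Phi(\theta))\}.
\]

\subsection{Multilayer Neural Networks}
\begin{definition}\label{def:net}
A \emph{network} is a map
\[
g(u,\theta)=Vh,\qquad h=s\,\phi(z)\in\R^k,\qquad z=q(\omega)+b .
\]
Here $k\ge1$, $V\in\R^{n\times k}$, $s\in\,]0,1]$ is fixed, $\phi$ acts entrywise, and the map $q$ contains the input and all earlier layers. The network is \emph{biased} if the trained parameters are $\theta=(V,b,\omega)$. Otherwise $b=0$ and $\theta=(V,\omega)$.

It is \emph{fully connected of depth $L\ge2$} if $h=h_{L-1}$, where $h_0=u$, $\norm u=1$, and
\[
z_l=W_lh_{l-1}+b_l\in\R^{N_l},\qquad h_l=s_l\,\phi(z_l),\qquad s_l\in[N_l^{-1/2},1],\qquad1\le l\le L-1 .
\]
The hidden biases $b_l$ are either all trained or all absent.
\end{definition}

The two-layer DIP $k^{-1/2}V\phi(Wu)$ of \cite{bfq} is biased in this sense, through the isometry $W\mapsto(b,\omega)=(Wu,W(I-uu^\top))$. We leave out an output bias because it makes the problem immediate: training it gives $\smin(J_g)\ge1$ everywhere, so Lemma~\ref{lem:length} applies directly.

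We write $v=\norm V_F$, and $Dh$ for the Jacobian of $h$ with respect to the parameters other than $V$. Differentiation gives
\begin{equation}\label{eq:grad}
\nabla_V\Phi=\xi h^\top,\qquad\nabla_b\Phi=s\,\phi'(z)\odot V^\top\xi .
\end{equation}
The same computation shows that $\smin(J_g)\ge\norm h$. In particular, $G\ge\norm h\norm\xi$.

\subsection{KL Functions}
We use the global form of the Kurdyka--\L ojasiewicz (KL) inequality \cite{loj,kurdyka} adopted in \cite{bfq}.

\begin{definition}
Let $r_0\in\,]0,+\infty]$, and let $\psi\in C^0([0,r_0[)\cap C^1(]0,r_0[)$ be strictly increasing with $\psi(0)=0$. A $C^1$ function $\mathcal L$ with minimum $0$ belongs to $\mathrm{KL}_\psi(r_0)$ if $\psi'(\mathcal L)\norm{\nabla\mathcal L}\ge1$ on $[0<\mathcal L<r_0]$.
\end{definition}

Let $\Psi$ be a primitive of $-\psi'^2$. It is strictly decreasing. We set $\Psi(0)=\Psi(0^+)$, which may be infinite, and $\Psi^{-1}(a)=0$ for $a\ge\Psi(0)$. For the mean squared error (MSE) $\frac12\norm{\cdot-y}^2$, one can take $r_0=+\infty$, $\psi(a)=\sqrt{2a}$ and $\Psi(a)=-\frac12\log a$.

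\section{Recovery Guarantees}\label{sec:main}

\subsection{Main Assumptions}
The following assumptions are in force in Sections~\ref{sec:main} and~\ref{sec:dip}.
\begin{enumerate}[label=\textbf{A-\arabic*.},ref=A-\arabic*,leftmargin=3.2em]
\item\label{a:reg} $\Ly$ and $F$ are $C^1$ with locally Lipschitz derivatives, and $\min\Ly=0<f(0)$.
\item\label{a:kl} $\Ly\in\mathrm{KL}_\psi(r_0)$.
\item\label{a:F} For some $\sigma_F>0$, $\norm{J_F(x)^\top\nabla\Ly(F(x))}\ge\sigma_F\norm{\nabla\Ly(F(x))}$ for all $x\in[f<r_0]$.
\item\label{a:net} $\phi$ and $q$ are $C^1$ with locally Lipschitz derivatives.
\end{enumerate}
As in \cite{bfq}, we only consider initializations with $\Phi(\theta_0)<r_0$. This is no restriction when $r_0=+\infty$.

The inequality $f(0)>0$ excludes data that the zero signal fits exactly. Assumption \ref{a:F} is the form in which the range condition of \cite{bfq} is used. For the MSE and a matrix $A$ with $y\in\ran A$, it holds with $\sigma_F=\sigma_A$. For nonlinear $F$, we require it on a sublevel set, whereas \cite{bfq} requires it on the image of a large parameter set. Together, \ref{a:kl} and \ref{a:F} give
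\begin{equation}\label{eq:kl}
\psi'(f(x))\norm{\nabla f(x)}\ge\sigma_F\qquad\text{on }[0<f<r_0].
\end{equation}

\subsection{Well-posedness}
Since $\nabla\Phi$ is locally Lipschitz, \eqref{eq:flow} has a unique maximal solution. By \eqref{eq:grad}, it satisfies
\begin{equation}\label{eq:energy}
\frac{d}{dt}\Phi_t=-G^2,\qquad\frac12\frac{d}{dt}v^2=-\ip\xi x .
\end{equation}
The first identity gives $\norm{\theta(t)-\theta_0}\le\sqrt{t\Phi_0}$, so the solution is global for every $\theta_0$.

If $\Phi$ is $C^2$, the map $\theta_0\mapsto\theta(t)$ is injective and $C^1$. By Liouville's formula, its Jacobian determinant is $\exp(-\int_0^t\Delta\Phi(\theta(\tau))\,d\tau)$. Hence, for every $N\subset\R^p$ and $a\in\R$,
\begin{equation}\label{eq:liouville}
\Big|\Big\{\theta_0:\ \theta(t)\in N,\ \int_0^t\Delta\Phi(\theta(\tau))\,d\tau\le a\Big\}\Big|\le e^a|N| .
\end{equation}

\subsection{Main Results}
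\begin{definition}
A trajectory \emph{collapses} if $\Phi_t\ge f(0)$ for all $t\ge0$.
\end{definition}

A collapsing trajectory does not reach zero loss. Our first theorem says that training cannot fail in any other way. Its constant improves when, for some $\eta\in\,]0,1]$,
\begin{equation}\label{eq:P}
|\phi'(a)|\ge\eta|\phi(a)|\quad\text{whenever}\quad|\phi(a)|<\eta .
\end{equation}
The sigmoid, tanh, softplus, SiLU and GELU all satisfy \eqref{eq:P}.

\begin{theorem}\label{thm:main}
Suppose that $\Phi_{t_0}<f(0)$ for some $t_0\ge0$. Let $\psi_0=\psi(\Phi_{t_0})$, $\rho=\dist(0,[f\le\Phi_{t_0}])>0$, and
\begin{equation}\label{eq:M1}
M=v(t_0)\exp\Big(\frac{\psi_0}{\sigma_F\rho}\Big).
\end{equation}
If the network is biased and \eqref{eq:P} holds, one may take instead
\begin{equation}\label{eq:M2}
M=v(t_0)+\Big(\frac1s+\frac{\sqrt k}{2\rho}\Big)\frac{\psi_0}{\eta\sigma_F}.
\end{equation}
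Set $\sigma_*=\rho/M$, $\gamma(t)=\sigma_F^2\sigma_*^2(t-t_0)+\Psi(\Phi_{t_0})$ and $\eopt(t)=\psi(\Psi^{-1}(\gamma(t)))$. Then $\eopt(t)\to0$, and the following hold for $t\ge t_0$.
\begin{enumerate}[label=(\roman*)]
\item We have $\smin(J_g(\theta(t)))\ge\norm{h(t)}\ge\sigma_*$. The parameters converge to a global minimizer $\theta_\infty$ of $\Phi$, and
\[
\Ly(y(t))\le\Psi^{-1}(\gamma(t)),\qquad\norm{\theta(t)-\theta_\infty}\le\frac{\eopt(t)}{\sigma_F\sigma_*}.
\]
\item If $\Argmin\Ly=\{y\}$, then $\norm{y(t)-y}\le\eopt(t)$. In particular, if $0<\norm\varepsilon\le\psi_0$,
\[
\norm{y(t)-\bar y}\le2\norm\varepsilon\qquad\text{for}\quad t\ge t_0+\frac{\Psi(\psi^{-1}(\norm\varepsilon))-\Psi(\Phi_{t_0})}{\sigma_F^2\sigma_*^2}.
\]
\item Let $\Argmin\Ly=\{y\}$. If $\tilde x\in\R^n$ and $\mu_F>0$ satisfy $\norm{F(x(t))-F(\tilde x)}\ge\mu_F\norm{x(t)-\tilde x}$, then
\begin{equation}\label{eq:sig1}
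\norm{x(t)-\bar x}\le\frac{\eopt(t)+\norm\varepsilon+\norm{F(\tilde x)-F(\bar x)}}{\mu_F}+\norm{\tilde x-\bar x}.
\end{equation}
If $F=A$ is linear and $P$ is the orthogonal projector onto $\ker A$, then, with no injectivity assumption,
\begin{equation}\label{eq:sig2}
\norm{x(t)-\bar x}\le\frac{\eopt(t)+\norm\varepsilon}{\sigma_A}+\norm{P(V(0)h(t)-\bar x)} .
\end{equation}
If moreover $V(0)=0$, then $x(t)\to A^\dagger y$.
\end{enumerate}
\end{theorem}

The second theorem rules out collapse. Let
\[
\eta(\theta)=\min_{1\le i\le k}\max\{|\phi(z_i)|,|\phi'(z_i)|\}.
\]

\begin{theorem}\label{thm:nocollapse}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item If $\norm h\ge e^{-C(1+\norm\theta^2)}$ on $\R^p$ for some $C$, then no trajectory collapses.
\item Let the network be biased, and let $f$, $\phi$, $q$ be $C^2$. If $\eta(\theta)\ge e^{-C(1+\norm\theta^2)}$ on $\R^p$ for some $C$, then the collapsing initializations form a Lebesgue-null set.
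\item If $f$ is $C^3$, the same conclusion holds for every fully connected tanh network without biases.
\item For any network, the trajectory does not collapse if $\Phi_0<f(0)$, or if there are $\sigma,r>0$ with $\smin(J_g)\ge\sigma$ on $\B(\theta_0,r)$ and
\begin{equation}\label{eq:new}
\psi(\Phi_0)-\psi(f(0))<\sigma_F\,\sigma\,r .
\end{equation}
In particular, it does not collapse if $V(0)=0$ and $h(0)\ne0$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:main}
Consider a fully connected network with arbitrary widths $N_1,\dots,N_{L-1}\ge1$. The conclusions of Theorem~\ref{thm:main} hold, with a finite $t_0$, in the following cases. In the last three rows, $f$ is assumed to be $C^3$.
\begin{center}
\upshape
\begin{tabular}{llll}
\hline
Activation & Depth & Hidden biases & Initialization\\
\hline
sigmoid & any & with or without & every\\
softplus & $L\le3$ & with or without & every\\
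tanh & any & with or without & almost every\\
SiLU & $L\le3$ & with (optional if $L=2$) & almost every\\
GELU & $L=2$ & with or without & almost every\\
\hline
\end{tabular}
\end{center}
\end{corollary}

The proofs are in Section~\ref{sec:proofs}.

\subsection{Discussion and Consequences}

\subsubsection{Initialization}
Condition \eqref{eq:old} is the special case of \eqref{eq:new} with $\sigma=\smin(J_g(\theta_0))/2$, $r=R$, and the term $\psi(f(0))$ deleted. Keeping that term matters. For the MSE and a matrix $A$, the left side of \eqref{eq:new} is at most $\norm{Ax(0)}$, however large the signal and the noise are. For the networks of Corollary~\ref{cor:main}, even \eqref{eq:new} is unnecessary.

The hypotheses of Theorem~\ref{thm:nocollapse} are sharp in several respects. For tanh, the origin is a collapsing equilibrium, so an exceptional set is unavoidable. Appendix~\ref{app:counter} shows that the exponent $2$ in (a) cannot be increased, and that the depth restriction for the softplus cannot be removed.

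\subsubsection{Convergence Rate}
For $\psi(a)=ca^\alpha$, the loss decays exponentially if $\alpha=1/2$, and as $O(t^{-1/(1-2\alpha)})$ if $\alpha<1/2$. These are the rates of \cite{bfq}, with $\sigma_*$ in place of $\smin(J_g(\theta_0))/2$ and a delay $t_0$. When \eqref{eq:old} holds, the constant of \cite{bfq} remains valid and may be better than ours. Theorem~\ref{thm:nocollapse} does not bound $t_0$. We do so in Section~\ref{sec:dip} for biased networks of tanh type.

\subsubsection{Signal Recovery Guarantees}
Taking for $\tilde x$ a projection of $\bar x$ onto a set of network outputs, \eqref{eq:sig1} gives the decomposition of \cite{bfq} into optimization, noise and modeling errors, now without convexity of the loss. If $\bar x$ is interior to that set and $F=A$, the restricted injectivity assumed in \cite{bfq} forces $\ker A=\{0\}$. The bound \eqref{eq:sig2} holds for every $m$ and $n$, and its last term is exactly the error in $\ker A$. With a zero output layer at initialization and $h(0)\neq0$, the DIP returns the minimum-norm solution, whatever its hidden layers are.

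\subsubsection{The ReLU}
For a fully connected ReLU network, replace \eqref{eq:flow} by $\dot\theta\in-\partial\Phi(\theta)$, where $\partial$ is the Clarke subdifferential, and let $G=\norm{\dot\theta}$. Global solutions exist because $\Phi$ is locally Lipschitz and bounded below \cite[Proposition~3]{josz}. As a composition of $C^1$ maps and ReLUs, $\Phi$ obeys the chain rule along absolutely continuous curves \cite{boltepauwels}. Hence $\frac d{dt}\Phi_t=-G^2$ almost everywhere \cite[Lemma~5.2]{davis}. Every Clarke subgradient satisfies \eqref{eq:grad} with values of $\phi'(0)$ in $[0,1]$, and \eqref{eq:P} holds with $\eta=1$.

The proofs of Theorem~\ref{thm:main} and Theorem~\ref{thm:nocollapse}(d) use no other property of the flow. They therefore apply with $\norm h$ in place of $\smin(J_g)$. In particular, the guarantees hold for ReLU networks of any width and depth with $V(0)=0$ and $h(0)\ne0$. Some condition on the initialization is needed for the ReLU (Appendix~\ref{app:counter}).

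\subsection{Proofs}\label{sec:proofs}
If $\Phi_t$ vanishes, the trajectory is constant from then on. We therefore compute only at times where $\Phi_t>0$. At such times $\xi\ne0$, and \eqref{eq:kl} and \eqref{eq:energy} give
\begin{equation}\label{eq:budget}
\frac{G^2}{\norm\xi}\le-\frac1{\sigma_F}\frac d{dt}\psi(\Phi_t).
\end{equation}

\subsubsection{Trajectories that do not collapse}

\begin{lemma}[after \cite{bfq}]\label{lem:length}
Suppose that $G\ge\sigma\norm\xi$ on $[t_1,t_2]$, with $\sigma>0$. Then
\[
\Phi_{t_2}\le\Psi^{-1}\big(\Psi(\Phi_{t_1})+\sigma_F^2\sigma^2(t_2-t_1)\big),\qquad\int_{t_1}^{t_2}G\,dt\le\frac{\psi(\Phi_{t_1})-\psi(\Phi_{t_2})}{\sigma_F\sigma}.
\]
If the hypothesis holds on $[t_1,+\infty[$, then $\Phi_t\to0$, $\theta(t)$ has a limit $\theta_\infty$, and $\norm{\theta(t)-\theta_\infty}\le\psi(\Phi_t)/(\sigma_F\sigma)$ for $t\ge t_1$.
\end{lemma}
\begin{proof}
By \eqref{eq:kl}, $\frac d{dt}\Psi(\Phi_t)=\psi'(\Phi_t)^2G^2\ge\sigma_F^2\sigma^2$. By \eqref{eq:budget}, $\sigma_F\sigma G\le-\frac d{dt}\psi(\Phi_t)$. Integrate both inequalities. For the last statement, let $t_2\to+\infty$.
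\end{proof}

\begin{lemma}[Bound on the output layer]\label{lem:V}
Suppose that $\norm{x(t)}\ge\rho>0$ for all $t\ge t_0$. Then $v(t)\le M$ for $t\ge t_0$, with $M$ as in \eqref{eq:M1}. For a biased network satisfying \eqref{eq:P}, the same holds with \eqref{eq:M2}.
\end{lemma}
\begin{proof}
We have $v\norm h\ge\norm x\ge\rho$. Since $\norm{\dot V}_F=\norm\xi\norm h\le G$,
\begin{equation}\label{eq:vdot}
\dot v\le\norm\xi\norm h\le\frac{G^2}{\norm\xi\norm h}.
\end{equation}
Thus $\frac d{dt}\log v\le G^2/(\rho\norm\xi)$, and \eqref{eq:budget} gives the first bound.

For the second bound, distinguish two cases. If $\norm h\ge s\eta$, then \eqref{eq:vdot} gives $\dot v\le G^2/(s\eta\norm\xi)$. Otherwise $|\phi(z_i)|<\eta$ for all $i$, and \eqref{eq:P} and \eqref{eq:grad} give
\[
|\ip\xi x|\le s\sum_i|(V^\top\xi)_i|\,|\phi(z_i)|\le\frac1\eta\sum_i|\dot b_i|\le\frac{\sqrt k}\eta\norm{\dot b}.
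\]
Moreover $2\norm{\dot b}\norm\xi\norm h\le\norm{\dot b}^2+\norm{\dot V}_F^2\le G^2$. Therefore
\[
\dot v=-\frac{\ip\xi x}v\le\frac{\sqrt k\,G^2}{2\eta\,v\norm h\norm\xi}\le\frac{\sqrt k}{2\eta\rho}\,\frac{G^2}{\norm\xi}.
\]
Bound $\dot v$ by the sum of the two estimates and integrate using \eqref{eq:budget}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) The closed set $[f\le\Phi_{t_0}]$ contains $x(t)$ for $t\ge t_0$ and does not contain $0$. Hence $\norm{x(t)}\ge\rho>0$. Lemma~\ref{lem:V} gives $\norm{h(t)}\ge\rho/M=\sigma_*$, and Lemma~\ref{lem:length} applies with $\sigma=\sigma_*$.

(ii) We recall the standard derivation of an error bound from the KL inequality. Let $\Ly(w)<r_0$, and apply Lemma~\ref{lem:length} to the gradient flow of $\Ly$ itself, started at $w$, with $\sigma=\sigma_F=1$. This flow has length at most $\psi(\Ly(w))$ and converges to a minimizer, which must be $y$. Thus $\norm{w-y}\le\psi(\Ly(w))$. Take $w=y(t)$ and use (i). At the stated times, $\eopt(t)\le\norm\varepsilon$.

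(iii) The bound \eqref{eq:sig1} follows from (ii) and the triangle inequality. If $F=A$, then $\xi\in\ran A^\top$, so $PV(t)$ is constant by \eqref{eq:grad}. Since $I=A^\dagger A+P$,
\[
x(t)-\bar x=A^\dagger(y(t)-\bar y)+P(V(0)h(t)-\bar x).
\]
This gives \eqref{eq:sig2}. If $V(0)=0$, then $x(t)=A^\dagger y(t)\to A^\dagger y$.
\end{proof}

\subsubsection{Collapsing trajectories}
Let $\beta$ be a Lipschitz constant of $\nabla f$ on $\B(0,1)$.

\begin{lemma}[Inequalities at the level $f(0)$]\label{lem:level}
Let $\theta$ satisfy $\norm\xi\ge\nu>0$ and $|E|\le\bar E$. Put $K=(\beta/2+\bar E)/\nu^2+1/\nu$.
\begin{enumerate}[label=(\roman*)]
\item We have $|E-\ip\xi x|\le Kv^2G^2$.
\item Let the network be biased and $0<\eta\le\eta(\theta)$. Then
\begin{equation}\label{eq:alt}
\norm h\ge s\eta\qquad\text{or}\qquad|\ip\xi x|\le\frac{G^2}{2s\eta\norm\xi}.
\end{equation}
Consequently,
\begin{equation}\label{eq:PL}
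|E|\le\Big(Kv^2+\frac1{2s\eta\nu}+\frac{\bar E}{(s\eta\nu)^2}\Big)G^2 .
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
(i) If $\norm x\le1$, Taylor's formula bounds the left side by $\beta\norm x^2/2$. If $\norm x>1$, it is at most $\bar E+\norm\xi\norm x$. In both cases it is at most $K\norm\xi^2\norm x^2$. Finally, $\norm\xi\norm x\le v\norm\xi\norm h\le vG$.

(ii) If $\norm h<s\eta$, then $|\phi(z_i)|<\eta$, and so $|\phi'(z_i)|\ge\eta$, for every $i$. By \eqref{eq:grad},
\[
G^2\ge\norm\xi^2\norm h^2+s^2\eta^2\norm{V^\top\xi}^2\ge2s\eta\norm\xi\,|\ip{V^\top\xi}h|,
\]
which proves \eqref{eq:alt}. In the first alternative, $G\ge s\eta\nu$, so $|E|\le\bar EG^2/(s\eta\nu)^2$. In the second, use (i).
\end{proof}

Along a collapsing trajectory, $f(0)\le\Phi_t\le\Phi_0<r_0$. By \eqref{eq:kl}, Lemma~\ref{lem:level} then applies at all times, with $\bar E=\Phi_0$ and $\nu=\sigma_F/\max_{[f(0),\Phi_0]}\psi'$. In particular,
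\begin{equation}\label{eq:hG}
G\ge\nu\norm h\qquad\text{along a collapsing trajectory.}
\end{equation}

\begin{lemma}[Collapse is slow]\label{lem:slow}
Along a collapsing trajectory, $V$ is bounded and $\norm{\theta(t)}^2=o(\log t)$.
\end{lemma}
\begin{proof}
By \eqref{eq:energy} and Lemma~\ref{lem:level}(i), $\frac d{dt}v^2\le-2E+2Kv^2G^2$. Since $\dot E=-G^2$ and $E\ge0$,
\[
\frac d{dt}\big(e^{2KE}v^2\big)\le-2Ee^{2KE}\le-2E .
\]
Hence $v(t)^2+2\int_0^tE\le e^{2KE(0)}v(0)^2$. So $V$ is bounded and $E$ is integrable. Integration by parts gives
\[
\int_0^t(1+\tau)G^2\,d\tau=E(0)-(1+t)E(t)+\int_0^tE\,d\tau,
\]
so $\int_0^\infty(1+\tau)G^2\,d\tau<\infty$. By the Cauchy--Schwarz inequality, for $t\ge T$,
\[
\norm{\theta(t)-\theta(T)}^2\le\log(1+t)\int_T^\infty(1+\tau)G^2\,d\tau .
\]
Divide by $\log t$, let $t\to\infty$, and then let $T\to\infty$.
\end{proof}

\subsubsection{Saddle points}
In the next three lemmas, $f$ and $g(u,\cdot)$ are $C^2$. Then
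\begin{equation}\label{eq:hess}
\nabla^2\Phi=J_g^\top\nabla^2f(x)J_g+\M,\qquad\M=\sum_{j=1}^n\xi_j\nabla^2_\theta g_j .
\end{equation}

\begin{lemma}[Negative curvature]\label{lem:curv}
We have $\norm\M\ge\norm\xi\norm{Dh}$. If $h=0$, then $\lambda(\theta)\norm{\nabla^2\Phi(\theta)}\ge\norm\xi^2\norm{Dh}^2$.
\end{lemma}
\begin{proof}
We may assume that $c=\norm\xi\norm{Dh}>0$. Choose unit vectors $a,w$ with $\ip a{Dh\,w}=\norm{Dh}$. Let $e_1$ be the direction that changes only $V$, by $\xi a^\top/\norm\xi$. Let $e_2$ be the direction that changes only the other parameters, by $w$. These directions are orthonormal, $\ip{e_1}{\M e_1}=0$ and $\ip{e_1}{\M e_2}=c$. This proves the first claim.

If $h=0$, then $J_ge_1=0$. The restriction of the Hessian form to the span of $e_1,e_2$ then has determinant $-c^2$. Its positive eigenvalue is at most $\norm{\nabla^2\Phi}$, so its negative eigenvalue is at most $-c^2/\norm{\nabla^2\Phi}$.
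\end{proof}

\begin{lemma}[Trapped sets are thin]\label{lem:thin}
Let $\lambda(\theta_*)\ge\lambda_*>0$, and suppose that $\norm{\nabla^2\Phi-\nabla^2\Phi(\theta_*)}\le\lambda_*/(4p)$ on $\B(\theta_*,r)$. The points whose trajectory stays in this ball during $[0,T]$ form a set of measure at most $(2r)^pe^{-\lambda_*T/2}$.

Consequently, the initializations whose trajectory converges to a point of $[\lambda>0]$ form a null set.
\end{lemma}
\begin{proof}
Let $H=\nabla^2\Phi(\theta_*)$ and $a=\lambda_*/(4p)$. At most $p-1$ eigenvalues of $H$ lie in $]-\lambda_*,-\lambda_*/2[$. This interval therefore contains an interval $]-c-a,-c+a[$ free of eigenvalues, with $c\ge\lambda_*/2$. Let $U\ne\{0\}$ be the sum of the eigenspaces with eigenvalue at most $-c-a$.

The difference $w$ of two trajectories in the ball satisfies $\dot w=-(H+H'(t))w$ with $\norm{H'(t)}\le a$. Write $w=w_1+w_2\in U\oplus U^\perp$. Since $\norm{w_1-w_2}=\norm w$,
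\[
\frac12\frac d{dt}\big(\norm{w_1}^2-\norm{w_2}^2\big)\ge(c+a)\norm{w_1}^2-(c-a)\norm{w_2}^2-a\norm w^2=c\big(\norm{w_1}^2-\norm{w_2}^2\big).
\]
If $w(0)\in U$, this gives $4r^2\ge\norm{w(T)}^2\ge e^{\lambda_*T}\norm{w(0)}^2$. Every line parallel to a fixed nonzero vector of $U$ thus meets the trapped set, which is closed, in a set of diameter at most $2re^{-\lambda_*T/2}$. Fubini's theorem gives the bound.

By continuity of the Hessian, $[\lambda>0]$ is covered by the interiors of countably many balls as in the statement. A trajectory converging to a point of $[\lambda>0]$ stays in one of them from some integer time on. Let $T\to\infty$ and use \eqref{eq:liouville}.
\end{proof}

The next lemma requires no negative curvature at the limit. If $\int\lambda^2$ is finite, the flow contracts volume too little to bring a set of positive measure onto a null set. If it is infinite, the trajectory makes long stays near points of negative curvature, and Lemma~\ref{lem:thin} shows that such stays are rare.

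\begin{lemma}[Non-strict saddles]\label{lem:degenerate}
Let $\Phi$ be $C^3$, and let $Z\subset\R^p$ be a closed null set. Put $S(t)=\int_0^t\lambda(\theta(\tau))^2\,d\tau$. The initializations whose trajectory has both of the following properties form a null set:
\begin{enumerate}[label=(\roman*)]
\item $\int_1^\infty G(t)\log t\,dt<\infty$, and $\theta(t)$ converges to a point of $Z$;
\item for some $C$, $\int_0^t\Delta\Phi(\theta(\tau))\,d\tau\le C(1+S(t))$ for all $t\ge0$.
\end{enumerate}
\end{lemma}
\begin{proof}
By taking a countable union, we may fix $C$ and assume that the trajectories stay in a fixed ball $\B(0,R)$.

\emph{Step 1: trajectories with $S(\infty)<\infty$.}
Fix an integer $j$, and consider those with $S(\infty)\le j$. Let $Z_\epsilon$ be the $\epsilon$-neighborhood of $Z\cap\B(0,R)$. Each of these trajectories lies in $Z_\epsilon$ at all large integer times. By \eqref{eq:liouville} and Fatou's lemma, their initializations have measure at most $e^{C(1+j)}|Z_\epsilon|$. This tends to $0$ with $\epsilon$.

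\emph{Step 2: long stays are rare.}
Let $\Lambda\ge1$ bound the norm and the Lipschitz constant of $\nabla^2\Phi$ on $\B(0,R+1)$. On this ball, $\lambda\le\Lambda$ and $\lambda$ is $\Lambda$-Lipschitz. Put $\kappa=1/(28p\Lambda)$. For $a>0$, let $\mathcal N_a$ be the set of $\theta\in\B(0,R)$ with $\lambda(\theta)>0$ whose trajectory stays in $\B(\theta,\kappa\lambda(\theta))$ during $[0,a/\lambda(\theta)]$. We claim that
\begin{equation}\label{eq:rare}
|\mathcal N_a|\le C_1e^{-a/4},\qquad C_1=C_1(p,R).
\end{equation}
By Vitali's covering lemma, there are countably many $\theta^i\in\mathcal N_a$ such that the balls $\B(\theta^i,r_i)$, with $r_i=\kappa\lambda(\theta^i)$, are disjoint, and the balls $\B(\theta^i,5r_i)$ cover $\mathcal N_a$. A point $\theta\in\mathcal N_a\cap\B(\theta^i,5r_i)$ has $\lambda(\theta)\le2\lambda(\theta^i)$. Its trajectory therefore stays in $\B(\theta^i,7r_i)\subset\B(0,R+1)$ during $[0,a/(2\lambda(\theta^i))]$. On that ball, the Hessian differs from its value at the center by at most $7\Lambda r_i=\lambda(\theta^i)/(4p)$. Lemma~\ref{lem:thin} gives
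\[
|\mathcal N_a|\le e^{-a/4}\sum_i(14r_i)^p .
\]
Disjointness gives $\sum_ir_i^p\le(R+1)^p$, which proves \eqref{eq:rare}.

\emph{Step 3: if $S(\infty)=\infty$, long stays occur.}
We claim that for every $B\ge1$ there is an integer $t\ge1$ with
\begin{equation}\label{eq:stay}
\theta(t)\in\mathcal N_{B(1+S(t)+\log t)} .
\end{equation}
Suppose that this fails for some $B$. Put $\tau_0=1$. Given $\tau_j$, let $\lambda_j=\lambda(\theta(\tau_j))$, and let $\tau_{j+1}>\tau_j$ be the smallest integer such that
\[
\ell_j:=\int_{\tau_j}^{\tau_{j+1}}G\,dt>\kappa\lambda_j .
\]
Such an integer exists. Otherwise, either $\lambda_j>0$ and $\theta(\tau_j)$ belongs to every $\mathcal N_a$, or $\lambda_j=0$, the trajectory is stationary, and $S$ is bounded.

On $[\tau_j,\tau_{j+1}-1]$, the trajectory stays in $\B(\theta(\tau_j),\kappa\lambda_j)$, so $\lambda\le2\lambda_j$ there. Since \eqref{eq:stay} fails at $\tau_j$,
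\[
\lambda_j(\tau_{j+1}-1-\tau_j)\le B(1+S(\tau_j)+\log\tau_j).
\]
On $[\tau_{j+1}-1,\tau_{j+1}]$, we have both $\lambda\le\Lambda$ and $\lambda\le\lambda_j+\Lambda\ell_j\le2\ell_j/\kappa$. Using $\lambda_j\le\ell_j/\kappa$, we obtain
\[
S(\tau_{j+1})-S(\tau_j)\le\frac{4B+2\Lambda}\kappa\,\ell_j(1+\log\tau_j)\,(1+S(\tau_j)).
\]
By (i), $\sum_j\ell_j(1+\log\tau_j)\le\int_1^\infty G(t)(1+\log t)\,dt<\infty$. The discrete Gronwall inequality shows that $S(\tau_j)$ is bounded. As $\tau_j\to\infty$, this contradicts $S(\infty)=\infty$.

\emph{Step 4: summation.}
Take $t$ as in \eqref{eq:stay} and $j=\lfloor S(t)\rfloor+1$. Then $\theta(t)\in\mathcal N_{B(j+\log t)}$ and $\int_0^t\Delta\Phi\le2Cj$. By \eqref{eq:liouville} and \eqref{eq:rare}, the initializations with $S(\infty)=\infty$ have measure at most
\[
C_1\sum_{t\ge1}\sum_{j\ge1}e^{2Cj}e^{-Bj/4}\,t^{-B/4}.
\]
This tends to $0$ as $B\to\infty$.
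\end{proof}

\subsubsection{Excluding collapse}

\begin{proof}[Proof of Theorem~\ref{thm:nocollapse}]
Consider a collapsing trajectory. By Lemma~\ref{lem:slow}, $v$ is bounded and $e^{C(1+\norm{\theta(t)}^2)}=t^{o(1)}$ for every fixed $C$.

(a) By \eqref{eq:hG}, $G\ge t^{-o(1)}$. This contradicts $\int_0^\infty G^2\le\Phi_0$.

(b) Apply \eqref{eq:PL} with $\eta=\eta(\theta(t))\ge t^{-o(1)}$. For large $t$, we get $\dot E=-G^2\le-t^{-1/2}E$, so $E(t)=O(e^{-2\sqrt t})$. Since $\int_j^{j+1}G\le\sqrt{E(j)}$, the trajectory has finite length. It converges to a critical point $\theta_\infty$, at which $h=0$ by \eqref{eq:hG}. As $\eta(\theta_\infty)>0$, every $\phi'(z_i)$ is nonzero there. The network is biased, so $Dh(\theta_\infty)\ne0$. Lemma~\ref{lem:curv} gives $\lambda(\theta_\infty)>0$, and Lemma~\ref{lem:thin} concludes.

(c) We use Lemma~\ref{lem:degenerate} with $Z=[h=0]$. This set is closed, and it is null because $h$ is analytic and not identically zero.

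\emph{Convergence.} In this step, $a\lesssim b$ means $a\le t^{o(1)}b$ as $t\to\infty$. Put $W_L=V$ and $z_L=x$, and define the backpropagated vectors
\[
d_L=\xi,\qquad d_l=s_l\,\phi'(z_l)\odot W_{l+1}^\top d_{l+1}\quad(1\le l<L).
\]
Then $\nabla_{W_l}\Phi=d_lh_{l-1}^\top$, so $\norm{d_l}\norm{h_{l-1}}\le G$. The $h_l$ are bounded, so $\norm{z_l}=O(\norm\theta)$ and $e^{2\norm{z_l}}\lesssim1$. From $|\tanh a|\le|a|\le e^{2|a|}|\tanh a|$, we get
\begin{equation}\label{eq:chain}
\norm{z_l}\lesssim\norm{h_l}\le\norm{z_l}\lesssim\norm{h_{l-1}}\qquad(1\le l<L).
\end{equation}
Let $\alpha_l=\ip{d_l}{z_l}$, so that $\alpha_L=\ip\xi x$. Since $\phi(a)/\phi'(a)=\frac12\sinh2a$, we have $\alpha_{l+1}=\ip{d_l}{\frac12\sinh2z_l}$. The inequality $|\frac12\sinh2a-a|\le a^2e^{2|a|}$ and \eqref{eq:chain} give
\[
|\alpha_{l+1}-\alpha_l|\lesssim\norm{d_l}\norm{z_l}^2\lesssim G\norm{h_l}.
\]
Suppose that $h\ne0$, so that every $h_l$ is nonzero. Choose $j\in\{1,\dots,L-1\}$ minimizing $\varrho_j=\norm{h_j}/\norm{h_{j-1}}$. The product of these ratios is $\norm h$, so $\varrho_j\le(G/\nu)^{1/(L-1)}$. Moreover, $|\alpha_j|\lesssim\norm{d_j}\norm{h_j}\le G\varrho_j$, and $\norm{h_l}\lesssim\norm{h_j}\lesssim\varrho_j$ for $j\le l<L$. Summing the differences from $j$ to $L-1$ yields
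\[
|\ip\xi x|\lesssim G^{L/(L-1)}.
\]
This also holds when $h=0$. By Lemma~\ref{lem:level}(i), $E\lesssim G^{L/(L-1)}+G^2$. Since $E$ is bounded, considering $G\le1$ and $G>1$ separately gives $E\lesssim G^{(L+1)/L}$. Thus
\[
E^{1+c}\lesssim-\dot E,\qquad c=\frac{L-1}{L+1}\in\,]0,1[ .
\]
Unless $E$ eventually vanishes, integrating $\frac d{dt}E^{-c}$ gives $E\lesssim t^{-1/c}$. In either case, $\int_t^{2t}G\le\sqrt{tE(t)}=O(t^{-c'})$ for some $c'>0$. Summing over dyadic intervals gives $\int_1^\infty G\log t\,dt<\infty$. The trajectory converges to a critical point $\theta_\infty$, which lies in $Z$ by \eqref{eq:hG}. This is property (i) of Lemma~\ref{lem:degenerate}.

\emph{The Laplacian.} The trajectory is now known to be bounded, and $C$ denotes constants depending on it. Write $\Delta$ for the Laplacian in $\theta$, applied entrywise. Since $z_l$ is linear in $W_l$ and $h_{l-1}$ does not depend on $W_l$, we have $\Delta z_l=W_l\Delta h_{l-1}$, and $\Delta z_1=0$. Also,
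\[
\Delta h_{l,i}=s_l\phi'(z_{l,i})\Delta z_{l,i}+s_l\phi''(z_{l,i})\norm{\nabla_\theta z_{l,i}}^2 .
\]
Using $\phi''=-2\phi\phi'$ and summing over the layers,
\[
\tr\M=\ip{d_L}{\Delta z_L}=-2\sum_{l<L}\sum_id_{l,i}\tanh(z_{l,i})\norm{\nabla_\theta z_{l,i}}^2 .
\]
Hence $|\tr\M|\le C\sum_l\norm{d_l}\norm{h_{l-1}}\le CG$. Next, $\norm{J_g}\le\norm h+v\norm{Dh}$, where $\norm h\le G/\nu$ and $G$ is bounded. The first term of \eqref{eq:hess} therefore has norm at most $C(G+\norm{Dh}^2)$, and
\begin{equation}\label{eq:lap}
|\Delta\Phi|\le C(G+\norm{Dh}^2).
\end{equation}
All eigenvalues of the Hessian are at least $-\lambda$, so $\norm{\nabla^2\Phi}\le|\Delta\Phi|+p\lambda$. With Lemma~\ref{lem:curv} and \eqref{eq:hess}, this gives
\begin{equation}\label{eq:Dh}
\nu\norm{Dh}\le\norm\M\le p\lambda+C(G+\norm{Dh}^2).
\end{equation}
If $Dh(\theta_\infty)\ne0$, then $\lambda(\theta_\infty)>0$ by Lemma~\ref{lem:curv}, and $\theta_0$ lies in the null set of Lemma~\ref{lem:thin}. Otherwise $Dh\to0$, and \eqref{eq:Dh} gives $\norm{Dh}\le C(\lambda+G)$ for large $t$. Then \eqref{eq:lap} gives $\Delta\Phi\le C(G+\lambda^2)$ for large $t$. As $G$ is integrable, property (ii) of Lemma~\ref{lem:degenerate} holds, and $\theta_0$ lies in the null set of that lemma.

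(d) If $\Phi_0<f(0)$, there is nothing to prove. Otherwise, as long as a collapsing trajectory remains in $\B(\theta_0,r)$, Lemma~\ref{lem:length} bounds its length by $(\psi(\Phi_0)-\psi(f(0)))/(\sigma_F\sigma)<r$. So it never leaves the ball. The same lemma then gives $\Phi_t\to0<f(0)$, a contradiction. If $V(0)=0$, the left side of \eqref{eq:new} vanishes. If also $h(0)\ne0$, then $\smin(J_g)\ge\norm h\ge\norm{h(0)}/2$ on a small ball around $\theta_0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
We have $\norm z\le C(1+\norm\theta)$ if $\phi$ is bounded, and $\norm z\le C(1+\norm\theta)^{L-1}$ if $\phi$ is Lipschitz. The sigmoid and the softplus satisfy $\phi(a)\ge e^{-|a|}/2$, so Theorem~\ref{thm:nocollapse}(a) covers the first two rows. Up to a positive constant, $\max\{|\phi(a)|,|\phi'(a)|\}$ is bounded below by $1$ for tanh, by $e^{-|a|}$ for the SiLU, and by $e^{-a^2}$ for the GELU. So (b) covers the biased networks in the last three rows, which include all two-layer networks. Part (c) covers tanh without biases.
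\end{proof}

\section{Case of the Randomly Initialized DIP Network}\label{sec:dip}
We now bound the delay $t_0$. This bound takes the place of the overparametrization bound of \cite[Section~4]{bfq}.

\subsection{The Network and Its Initialization}
\begin{enumerate}[label=\textbf{A-\arabic*.},ref=A-\arabic*,leftmargin=3.2em,start=5]
\item\label{a:unif} The network is biased, $f$, $\phi$, $q$ are $C^3$, and $\max\{|\phi|,|\phi'|\}\ge\eta>0$ on $\R$.
\item\label{a:init} The initialization $\theta_0$ is random, with a density bounded by $D\ge1$.
\end{enumerate}
The activations tanh, arctan and sine satisfy \ref{a:unif}. Gaussian and uniform initializations satisfy \ref{a:init}, but discrete ones do not.

Fix $R_0\ge1$ and $\bar E\in[f(0),r_0[$, and let $\mathcal A$ be the event $\{\norm{\theta_0}\le R_0,\ \Phi_0\le\bar E\}$. (If $f(0)\ge r_0$, Theorem~\ref{thm:main} already applies with $t_0=0$.) Define
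\begin{gather*}
\nu=\frac{\sigma_F}{\max_{[f(0)/2,\bar E]}\psi'},\qquad M=R_0+\frac{\psi(\bar E)}{s\eta\sigma_F},\\
\frac1\mu=KM^2+\frac1{2s\eta\nu}+\frac{\bar E}{(s\eta\nu)^2},\qquad R=R_0+4\sqrt{\bar E/\mu}+1,
\end{gather*}
with $K$ as in Lemma~\ref{lem:level}. Let $\Lambda\ge1$ bound the norm and the Lipschitz constant of $\nabla^2\Phi$ on $\B(0,R+1)$. Finally, set
\begin{gather*}
\lambda_*=\frac{(s\eta\nu)^2}\Lambda,\qquad r=\min\Big\{1,\frac{\lambda_*}{4p\Lambda}\Big\},\\
E_1=\min\Big\{\frac{f(0)}2,\frac{\mu r^2}{256},\frac{(rs\eta\nu)^2}{32}\Big\},\qquad t_1=\frac1\mu\log\frac{\bar E}{E_1}.
\end{gather*}

\subsection{Recovery Guarantees in Polynomial Time}

\begin{theorem}\label{thm:time}
Assume \ref{a:reg} to \ref{a:init}. For $\delta\in\,]0,1[$, let
\[
t_0=2t_1+T,\qquad T=1+\frac2{\lambda_*}\Big(p\Lambda t_1+p\log(10R)+\log\frac D\delta\Big).
\]
With probability at least $\mathbb P(\mathcal A)-\delta$, we have $\Phi_{t_0}\le f(0)/2$, and conclusions (i)--(iii) of Theorem~\ref{thm:main} hold with $\sigma_*=\dist(0,[f\le f(0)/2])/M$.
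\end{theorem}

\begin{corollary}\label{cor:time}
Consider the MSE with a matrix $A$ and $0\ne y\in\ran A$. Take a fully connected tanh network of depth $L$ and arbitrary widths, with hidden biases if $L>2$, and let $\theta_0\sim\mathcal N(0,I_p)$. Put
\[
Q=\max\{2,\ p,\ \norm A,\ \sigma_A^{-1},\ \norm y,\ \norm y^{-1},\ \log(1/\delta)\}.
\]
There is an absolute constant $c$ such that, with probability at least $1-\delta$,
\[
\norm{Ax(t)-y}\le\norm y\exp\big(1-t\,Q^{-cL}\big)\qquad\text{for all }t\ge Q^{cL}.
\]
\end{corollary}

\begin{remark}[Role of the width]
Corollary~\ref{cor:time} covers the two-layer architecture of \cite{bfq} for every $k\ge1$. The dimension and the conditioning of the problem affect the training time, but impose no lower bound on the width. Training $V$ is essential here, since a frozen $V$ confines the output to a subspace of dimension at most $k$. We have not optimized the exponent $c$.
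\end{remark}

\subsection{Proofs}

\begin{lemma}[Uniform bound on the output layer]\label{lem:Vunif}
On $\mathcal A$, we have $v(t)\le M$ for all $t\ge0$.
\end{lemma}
\begin{proof}
The alternative \eqref{eq:alt} holds whenever $\xi\ne0$. Suppose that $v\ge1$. In the first case of \eqref{eq:alt}, use \eqref{eq:vdot}. In the second, use $\dot v=-\ip\xi x/v$. Both give $\dot v\le G^2/(s\eta\norm\xi)$. If $v(t)>R_0$, integrate this from the last earlier time at which $v=R_0$, using \eqref{eq:budget}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
We bound the probability that $\mathcal A$ holds and $\Phi_{t_0}>f(0)/2$. In that event, $\norm\xi\ge\nu$ and $|E|\le\bar E$ on $[0,t_0]$. By \eqref{eq:PL} and Lemma~\ref{lem:Vunif},
\begin{equation}\label{eq:two}
-\dot E=G^2\ge\mu|E|\qquad\text{on }[0,t_0].
\end{equation}

\emph{Step 1: the trajectory stalls.}
By \eqref{eq:two}, $E(t_1)\le\bar Ee^{-\mu t_1}=E_1$. Also $E(t_1+T)\ge-E_1$, since otherwise $E(t_0)\le-E_1e^{\mu t_1}=-\bar E<-f(0)/2$. Thus $|E|\le E_1$ on $I=[t_1,t_1+T]$.

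Where $E\ne0$, \eqref{eq:two} gives $\sqrt\mu\,G\le G^2/\sqrt{|E|}=\big|\frac d{dt}2\sqrt{|E|}\big|$. Since $E$ is monotone, the trajectory has length at most $4\sqrt{a/\mu}$ on any subinterval of $[0,t_0]$ where $|E|\le a$. Hence it stays in $\B(0,R-1)$ on $[0,t_0]$, and its length on $I$ is at most $r/4$.

\emph{Step 2: it stalls near $Z=[h=0]$.}
We have $\int_IG^2\le2E_1$ and $T\ge1$. So at some time in $I$, $G\le\sqrt{2E_1}\le rs\eta\nu/4$, and then $\norm{\phi(z)}\le G/(s\nu)\le r\eta/4$. By \ref{a:unif}, $|\phi'|\ge\eta$ wherever $|\phi|<\eta$. Each $z_i$ is therefore within $|\phi(z_i)|/\eta$ of a zero of $\phi$. Moving $b$ by at most $r/4$ thus produces a point of $Z$. It follows that $\theta(I)$ lies within $r/2$ of a single point of $Z\cap\B(0,R)$.

\emph{Step 3: volume estimate.}
On $Z$, we have $\norm\xi=\norm{\nabla f(0)}\ge\nu$ and $\norm{Dh}\ge s\eta$. By Lemma~\ref{lem:curv}, $\lambda\ge\lambda_*$ on $Z\cap\B(0,R)$. A maximal $r/2$-separated subset of this set has at most $(1+4R/r)^p\le(5R/r)^p$ points, and $\theta(I)$ lies in the ball of radius $r$ around one of them. Since $\Lambda r\le\lambda_*/(4p)$, Lemma~\ref{lem:thin} applies to each of these balls. Thus $\theta(t_1)$ belongs to a deterministic set of measure at most $(10R)^pe^{-\lambda_*T/2}$.

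Moreover, $\int_0^{t_1}\Delta\Phi\le p\Lambda t_1$. By \eqref{eq:liouville} and \ref{a:init}, our event has probability at most
\[
D\,e^{p\Lambda t_1}(10R)^pe^{-\lambda_*T/2}\le\delta .
\]
On the rest of $\mathcal A$, Lemma~\ref{lem:Vunif} gives $\norm{h(t)}\ge\norm{x(t)}/M\ge\sigma_*$ for $t\ge t_0$. The proof of Theorem~\ref{thm:main} then applies with this $\sigma_*$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:time}]
Take $D=1$, $\eta=1/2$, $\sigma_F=\sigma_A$, and
\[
R_0=\sqrt p+\sqrt{2\log(2/\delta)},\qquad\bar E=\tfrac12\big(\norm AR_0\sqrt k+\norm y\big)^2 .
\]
Gaussian concentration gives $\mathbb P(\mathcal A)\ge1-\delta/2$. We have $s\ge p^{-1/2}$, $\beta=\norm A^2$ and $\nu=\sigma_A\norm y/\sqrt2$. Hence $M$, $1/\mu$ and $R$ are at most $Q^{O(1)}$.

The first three derivatives of tanh are bounded. By the chain rule and induction on $l$, the derivative of order $j\in\{1,2,3\}$ of $h_l$ has norm at most $(C(R+p))^{jl}$ on $\B(0,R+1)$, with $C$ absolute. So we may take $\Lambda=Q^{O(L)}$. Theorem~\ref{thm:time}, applied with $\delta/2$, gives $t_0\le Q^{O(L)}$.

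Finally, $f(x)\le f(0)/2$ implies $\norm{Ax}\ge\norm y/4$, so $\sigma_*\ge\norm y/(4\norm AM)\ge Q^{-O(1)}$. Theorem~\ref{thm:main}(i) gives $\norm{Ax(t)-y}\le\norm y\exp(-\sigma_A^2\sigma_*^2(t-t_0))$ for $t\ge t_0$, which implies the claim.
\end{proof}

\section{Conclusion and Future Work}\label{sec:end}
Under our assumptions, the DIP flow can fail only by never improving on the zero signal. This never happens for sigmoid networks and almost never for tanh networks, whatever their width and depth. For these networks, the guarantees of \cite{bfq} therefore need neither an initialization condition nor overparametrization.

We have not bounded the delay $t_0$ for sigmoid networks or for deep tanh networks without biases. Our analysis is in continuous time, and quantitative step sizes for gradient descent remain to be found. Convolutional output layers are also open, because the inequality $\smin(J_g)\ge\norm h$ fails for them.

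\appendix

\section{Recovery Without the Range Condition}\label{app:phase}
Inequality \eqref{eq:kl} excludes non-optimal critical points of $f$ below the level $r_0$. In phase retrieval, the origin is such a point as soon as $r_0>f(0)$. The next result uses neither \ref{a:kl} nor \ref{a:F}.

\begin{theorem}\label{thm:analytic}
Let $f$ be real analytic and coercive, with a strict local maximum at $0$. Consider any network with $\phi$ and $q$ of class $C^2$. For every $\theta_0$ with $x(0)\ne0$, the trajectory converges, and $x_\infty=\lim x(t)$ is a critical point of $f$. For almost every such $\theta_0$, $\nabla^2f(x_\infty)$ is positive semidefinite.
\end{theorem}
\begin{proof}
Let $\Phi_\infty=\lim\Phi_t$. Suppose that $\liminf\norm{x(t)}=0$. Then $\Phi_\infty=f(0)$, so $f(x(t))\ge f(0)$ for all $t$. As $0$ is a strict local maximizer, $x(t)=0$ at some time. At that time $\xi=0$, so $\theta(t)$ is an equilibrium. Uniqueness gives $x(0)=0$, a contradiction. Hence $\norm{x(t)}\ge\rho>0$ for large $t$.

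By the \L ojasiewicz gradient inequality \cite{loj} and compactness of the sublevel sets, there are $c>0$ and $\alpha\in\,]0,1[$ such that
\[
\norm{\nabla f}\ge c\,(f-\Phi_\infty)^{1-\alpha}\qquad\text{on }[\Phi_\infty<f<\Phi_\infty+c].
\]
So for large $t$, \eqref{eq:kl} holds along the trajectory for $f-\Phi_\infty$, with $\psi(a)=a^\alpha/(c\alpha)$ and $\sigma_F=1$. Lemmas~\ref{lem:length} and~\ref{lem:V} use \eqref{eq:kl} only along the trajectory. They show that $\theta(t)$ converges to a critical point $\theta_\infty$ with $h\ne0$.

At $\theta_\infty$, the Jacobian $J_g$ is surjective. Thus $\nabla f(x_\infty)=0$, and $\nabla^2\Phi=J_g^\top\nabla^2f(x_\infty)J_g$. If $\nabla^2f(x_\infty)$ has a negative eigenvalue, then $\lambda(\theta_\infty)>0$, and $\theta_0$ lies in the null set of Lemma~\ref{lem:thin}.
\end{proof}

\begin{corollary}[Phase retrieval]
Let $\bar x\ne0$, $\varepsilon=0$ and $F(x)=(\ip{a_j}x^2)_{j\le m}$, with independent standard Gaussian vectors $a_j\in\R^n$. Use the MSE. There are absolute constants $C,c,c'>0$ such that, if $m\ge Cn\log n$, the following holds with probability at least $1-c/m-7e^{-c'm}$. For every network with $\phi,q\in C^2$ and almost every $\theta_0$ with $x(0)\ne0$, the output $x(t)$ converges to $\bar x$ or to $-\bar x$.
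\end{corollary}
\begin{proof}
Cai, Huang, Li and Wang \cite[Theorem~1 and Lemmas~1--3]{cai} prove that, with this probability, $\nabla^2f(0)$ is negative definite and the Hessian has a negative eigenvalue at every critical point other than $\pm\bar x$. On this event the $a_j$ span $\R^n$, so the polynomial $f$ is coercive. Apply Theorem~\ref{thm:analytic}.
\end{proof}

\section{Networks That Collapse}\label{app:counter}
Take $n=m=1$ and $f(x)=\frac12(x+1)^2$, which satisfies \ref{a:reg} to \ref{a:F} with $r_0=+\infty$. All widths, all scalings and the input are equal to $1$. A trajectory collapses if $x(t)\ge0$ for all $t$.

\begin{proposition}
Each of the following networks collapses from a nonempty open set of initializations:
\begin{enumerate}[label=(\roman*)]
\item the fully connected softplus network of any depth $L\ge4$, with or without hidden biases;
\item $x=V\phi(-|w|^a)$, with $\phi$ the sigmoid and any $a>2$, although $h\ge\frac12e^{-\norm\theta^a}$;
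\item $x=V\max\{w,0\}$, including initializations with $\Phi_0$ arbitrarily close to $f(0)$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) Put $w_l=W_l$ for $l<L-1$, $w_{L-1}=-W_{L-1}$, and $w=\min_lw_l$. Let $\mathcal U$ be the open set where $V>0$ and $w>1$. If there are biases, require also $b_l>0$ for $l<L-1$ and $b_{L-1}<0$.

In $\mathcal U$, we have $\xi=x+1>0$. For $l<L-1$, we have $z_l>0$, so $\phi'(z_l)\ge1/2$ and $h_l\ge w_1\cdots w_l$. Also $z_{L-1}<0$, so $\phi'(z_{L-1})\ge e^{z_{L-1}}/2\ge h/2$. The chain rule gives $\dot V=-\xi h$ and
\[
\dot w_l\ge2^{1-L}\,\xi Vh\prod_{j\ne l}w_j\ge-2^{1-L}w^2V\dot V ,
\]
because the product has $L-2\ge2$ factors. The $w_l$ increase and the biases move away from $0$, so the trajectory can leave $\mathcal U$ only through $V=0$. While it is in $\mathcal U$, $\frac d{dt}(1/w)\le2^{-L}\frac d{dt}V^2$ almost everywhere. Hence $V(t)^2\ge V(0)^2-2^L$. If $\theta_0\in\mathcal U$ and $V(0)^2>2^L$, the trajectory never leaves $\mathcal U$, where $x>0$.

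(ii) While $V,w>0$, the inequality $\phi'\ge\phi/2$ on $]-\infty,0]$ gives $\dot w\ge-\frac a2w^{a-1}V\dot V>0$. Thus $\frac d{dt}w^{2-a}\le\frac{a(a-2)}4\frac d{dt}V^2$, and
\[
V(t)^2\ge V(0)^2-\frac{4\,w(0)^{2-a}}{a(a-2)} .
\]
If $V(0),w(0)>0$ and the right side is positive, then $V$ stays positive.

(iii) The quantity $V^2-\max\{w,0\}^2$ is constant along every solution of the subgradient flow. If $V(0)>w(0)>0$, then $V$ stays positive. Such initializations exist with $x(0)$ arbitrarily small.
\end{proof}

\end{document}
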